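\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Note On the Hidden Convexity of Nonlinear Regression Without Spurious Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which nonlinear regression models have no spurious local minima under L2 loss on every data set with targets in a given range. Among regular analytic models with a scalar output and at least three effective parameters, they are exactly the single neurons with a convex loss, up to a change of parameters that does not depend on the data. With two parameters this is false. If the model is not a single neuron in any parameters, then almost every parameter is a spurious local minimum for some data with arbitrarily small noise. The classification also holds for cross-entropy, and it has a local counterpart for vector outputs.
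\end{abstract}

\section{Introduction}

Nonlinear regression fits a parametric family of functions to observed features and targets, most often by minimizing the sum of squared errors \cite{bates,seber}. The families range from growth and dose-response curves with a handful of parameters to deep neural networks. The minimization is nearly always done by a local method, which can stop at a spurious local minimum, i.e., a local minimum that is not global. It is therefore useful to know the models for which this never happens, whatever the data.

The linear model is the standard example. A single neuron $g(w^Tx)$ is another one if the loss suits the transform $g$, as with log-concave likelihoods \cite{wedderburn,pratt} and matching losses \cite{auer}. Under the L2 loss, however, a sigmoid neuron can have exponentially many local minima \cite{auer}. Gokcesu and Gokcesu \cite{gokcesu} showed that bounded targets still leave room for a nonlinearity. For $c>0$, the transform
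\begin{align}
g(z)=\sgn(z)\,Y\big(\sqrt{c|z|+1}-1\big)\label{eq:source}
\end{align}
makes $(g(w^Tx)-y)^2$ convex in $w$ whenever $|y|\le Y$. They suggested it as a step towards more complex systems that remain easy to train. In binary prediction, the transforms that keep a proper loss convex were described by Reid and Williamson \cite{reid}.

It is not clear in advance how far this program can go, since convexity is only a sufficient condition. A model might have several units or layers, have a loss that is not convex, and still avoid spurious minima because its targets are bounded. For a fixed design, a small enough curvature does suffice \cite{chavent}.

There are many negative results. Demidenko \cite{demidenko} showed that an intrinsically nonlinear regression with infinite tails has several local minima with positive probability. Christof \cite{christof} found related obstructions for expressive models whose predictions form a cone. Spurious minima and valleys have been constructed for wide classes of neural networks \cite{yun,ding,venturi}. These works assume unrestricted targets, a conic structure or a particular architecture, and they do not identify the models that escape when the targets are bounded.

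Another line of work studies hidden convexity, i.e., convexity after a change of variables \cite{levin}. Hidden convexity excludes spurious minima. In the other direction, normal forms are known for a single function that satisfies a global Polyak--{\L}ojasiewicz inequality \cite{boumal}. There the change of variables depends on the function, and so on the data.

We show that the mechanism of \cite{gokcesu} is the only one. Take a regular analytic model $f(w,x)$ with a scalar output and at least three effective parameters, and a range of targets that its predictions reach. Then no data set with such targets has a spurious local minimum if and only if
\begin{align}
f(w,x)=g_x\big(\Phi(x)\theta(w)\big),\label{eq:neuron}
\end{align}
where $\Phi(x)$ is a fixed row of features, $\theta$ is one global change of parameters, and each transform $g_x$ makes the loss convex (Theorem~\ref{thm:main}). No architecture is assumed, one input variable is enough, and the number three is optimal. For a model that is not of the form \eqref{eq:neuron}, no bound on the noise helps (Theorem~\ref{thm:trap}).

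After the preliminaries, we show that a saddle point on one data set produces a spurious minimum on another. A separation argument, similar to one used for invex families \cite{legaz}, then constrains the second derivatives of the model. We integrate this constraint with a flat connection, a device familiar from web geometry \cite{blaschke}. Three parameters need a separate argument. The classification and its consequences come last.

\section{Preliminaries}

Let $W\subseteq\R^D$ and $X\subseteq\R^k$ be open and connected, and let $J\subseteq\R^m$ be open and convex. A model is a real analytic map $f:W\times X\to J$. Our main case is $m=1$. A data set is a finite list of samples $(x_n,y_n)\in X\times J$, with repetitions allowed, and its loss is
\begin{align}
L(w)=\sum_{n}l(f(w,x_n),y_n).
\end{align}
The proofs for $l(p,y)=|p-y|^2$ use only the following properties. Primes on $l$ denote derivatives in $p$.

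\begin{assumption}\label{ass:loss}
The loss is convex in $p$ and has the form $l(p,y)=\Lambda(y)-\Lambda(p)-\nabla\Lambda(p)^T(y-p)$, where $\Lambda$ is analytic on $J$ with positive definite Hessian $\omega$.
\end{assumption}

Thus $l'=\omega(p)(p-y)$, and $l$ is affine in $y$ up to a term free of $p$. The L2, cross-entropy and Poisson losses are examples.

The \emph{tangent functions} at $w$ are the directional derivatives $x\mapsto\partial_vf(w,x)$, $v\in\R^D$. They form a vector space $T_w$.

\begin{assumption}\label{ass:reg}
The model is regular: $d=\dim T_w$ does not depend on $w$, and $D_wf(w,x)$ always has rank $m$.
\end{assumption}

We call $d$ the number of effective parameters. A scalar analytic model that depends on $w$ is regular near almost every $(w,x)$. The absence of spurious minima passes to smaller sets $W$ and $X$. Hence our results also apply to the regular pieces of singular or piecewise analytic models.

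Near any parameter, $d$ suitable scalar predictions define a submersion into $\R^d$, and all other predictions are constant on its fibers. Any submersion into $\R^d$ through which the model factors locally is called a \emph{chart}. Two charts differ locally by a diffeomorphism. We make all local arguments in a chart, so that $D=d$. For a fixed $w$ we write
\begin{align}
A_x=D_wf(w,x),\qquad Q_x=D_w^2f(w,x),
\end{align}
and identify $v\in\R^d$ with the tangent function $v(x)=A_xv$. The derivatives of the loss of one sample are
\begin{align}
\partial_vl&=l'^Tv(x),\\
\partial_v^2l&=v(x)^Tl''v(x)+l'^TQ_x(v,v).\label{eq:hess}
\end{align}

\begin{definition}
The model is a \emph{disguised neuron} if \eqref{eq:neuron} holds, where $\theta:W\to\R^d$ is an analytic submersion, $\Phi(x)$ is an $m\times d$ matrix of rank $m$, and $g_x$ is analytic with invertible derivative on $\Phi(x)\theta(W)$. It is \emph{convex for} $I\subseteq J$ if $z\mapsto l(g_x(z),y)$ has a positive semidefinite Hessian for all $x\in X$ and $y\in I$.
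\end{definition}

\begin{remark}\label{rem:kappa}
Let $m=1$. For a disguised neuron, put $\kappa=g_x''/g_x'^2$. Then $\nabla_\theta^2f=\kappa\nabla_\theta f\nabla_\theta f^T$, so $\kappa$ is analytic in $(w,x)$. By the chain rule,
\begin{align}
\partial_u\partial_vf-\kappa\,\partial_uf\,\partial_vf\in T_w,\qquad u,v\in\R^D.\label{eq:kappa}
\end{align}
Also, for any regular scalar model, a continuous function $e$ on $X$ with $eT_w\subseteq T_w$ is constant. Indeed, each value $e(x)$ is an eigenvalue of multiplication by $e$ on $T_w$.
\end{remark}

A function of $x$ has a \emph{double zero} at a point if its value and its first derivatives vanish there.

\begin{assumption}\label{ass:rich}
Either $m=1$ and $d\ge3$, or at every $w$ there is $q\ge3$ such that
\begin{itemize}
\item[(a)] tangent functions can take arbitrary values at some $q$ inputs;
\item[(b)] for some $q-2$ inputs, only the zero tangent function has double zeros at all of them.
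\end{itemize}
\end{assumption}

Assumptions \ref{ass:loss}--\ref{ass:rich} hold throughout, except that Proposition~\ref{prop:two} has $d=2$.

\begin{proposition}\label{prop:double}
Let $m=1$ and $2s\ge d$. For some $s$ inputs, only the zero tangent function has double zeros at all of them. In particular, (a) and (b) hold with $q=d$ when $d\ge4$.
\begin{proof}
If $u,v$ are independent tangent functions, then $u\nabla v-v\nabla u$ is nonzero at some input. A double zero there imposes two independent conditions on $\spn(u,v)$. So each new input can be chosen to lower the remaining dimension by at least two, or to zero. Condition (a) holds with $q=d$ because the evaluations span the dual of $T_w$.
\end{proof}
\end{proposition}

We call $x_1,\dots,x_q$ \emph{anchors} if they satisfy (a) and every $q-2$ of them satisfy (b). When $m=1$ and $d=3$, we take $q=3$ and ask instead that every two of them have the property in Proposition~\ref{prop:double}. All these conditions say that certain analytic minors do not vanish. Hence anchors exist in every nonempty open subset of $X$.

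Anchors give a decomposition into blocks,
\begin{align}
T_w=B_0\oplus B_1\oplus\dots\oplus B_q.
\end{align}
Here $B_0$ consists of the functions that vanish at all anchors. For $i\ge1$, the functions of $B_i$ vanish at the anchors other than $x_i$, and $A_{x_i}$ maps $B_i$ bijectively onto $\R^m$. By analyticity, $A_x$ is bijective on each of $B_1,\dots,B_q$ for an open dense set of $x$, which we call \emph{generic}. For distinct $i,j\ge1$, let $Z_{ij}$ be the set of anchors other than $x_i,x_j$. The functions that vanish on $Z_{ij}$ form the space
\begin{align}
T_{ij}=B_0\oplus B_i\oplus B_j.
\end{align}
Any two blocks lie in a common $T_{ij}$, so a bilinear map is determined by its restrictions to these spaces.

\begin{definition}
A \emph{window} at $w$ is an open set $\Omega\subseteq X\times J$ for which $V=\{x:(x,f(w,x))\in\Omega\}$ is nonempty. A \emph{weighted loss} is a finite positive combination of the losses of samples in $\Omega$. The parameter $w$ is \emph{stable} for $\Omega$ if every weighted loss that is stationary at $w$ has a positive semidefinite Hessian there.
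\end{definition}

\begin{proposition}\label{prop:weights}
Let a weighted loss $L$ be stationary at $w$. Then there are data sets in $\Omega$ whose losses are stationary at $w$ and, after positive scaling, converge pointwise to $L$ together with their Hessians.
\begin{proof}
Choose finitely many inputs in $V$ whose values determine a tangent function. Add the samples $(x,f(w,x))$ at these inputs with a small weight. The gradient at $w$ is still zero, and it is a surjective affine function of the new targets. Round all weights to close enough rationals, restore the zero gradient by moving the new targets slightly, and clear denominators by repeating samples.
\end{proof}
\end{proposition}

\section{Structure of Stable Models}

We start by turning a saddle point into a spurious minimum.

\begin{lemma}\label{lem:fold}
Let $m=1$, and suppose that $w$ is not stable for a window $\Omega$. For every neighborhood $U$ of $w$, there is a data set in $\Omega$ whose loss has a local minimum at $w$, nondegenerate in a chart, and a smaller value at another point of $U$.
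\begin{proof}
Let $\mathcal E$ be the span of the third order Taylor polynomials at $w$, modulo constants, of the losses of all samples in $X\times J$. By analyticity, the samples with $x\in V$ already span $\mathcal E$. For fixed $x$ these polynomials are affine in $y$. So we can choose finitely many pairs of samples $(x,f(w,x)\pm\delta)\in\Omega$ that span $\mathcal E$ and whose rows $A_x$ span $\R^d$. Their total loss $L_0$ has zero gradient and a positive definite Hessian at $w$. If a weighted loss contains these samples, we can add any small element of $\mathcal E$ to its Taylor polynomial by changing their weights.

Take a weighted loss that is stationary at $w$ and has a negative Hessian eigenvalue. Add the positive multiple of $L_0$ that makes the Hessian positive semidefinite and singular. A further sample $(x,f(w,x))$ with $x\in V$ intersects the kernel of the Hessian with $\ker A_x$. After finitely many such steps we have a stationary weighted loss $L_*$ whose Hessian has as its kernel a line $\R v$.

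We claim that some $M\in\mathcal E$ satisfies, at $w$,
\begin{align}
\nabla M=0,\qquad\nabla^2M\,v=0,\qquad\partial_v^3M\ne0.
\end{align}
Otherwise there are vectors $b,c$ with $\partial_v^3=\partial_b+3\partial_v\partial_c$ as functionals on $\mathcal E$. Apply this to the sample $(x,f(w,x))$, for which $l'=0$, $l''=\omega$ and $l'''=2\omega'$. We get
\begin{align}
2\omega'v(x)^3+3\omega v(x)Q_x(v,v)=3\omega v(x)c(x).
\end{align}
Since $v(x)\neq0$ on a dense set, for every $x\in X$ we have
\begin{align}
Q_x(v,v)=c(x)-\frac{2\omega'}{3\omega}v(x)^2.
\end{align}
Insert this into \eqref{eq:hess} and use $l''=\omega+(p-y)\omega'$. If $\lambda_n$ are the weights of $L_*$, then
\begin{align}
\partial_v^2L_*=\partial_cL_*+\sum_n\lambda_n\frac{2\omega+l''}{3}v(x_n)^2>0.
\end{align}
This contradicts the choice of $v$ and proves the claim.

After adding a small multiple of $M$ if necessary, $\partial_v^3L_*\ne0$. The gradient is still zero, and the Hessian is still positive semidefinite with kernel $\R v$. Hence $L_*(w+tv)<L_*(w)$ for some $w+tv\in U$. Adding a small multiple of $L_0$ keeps this inequality and makes the Hessian positive definite. Proposition~\ref{prop:weights} now gives the data set.
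\end{proof}
\end{lemma}

Since the minimum is nondegenerate, all nearby data sets have a spurious local minimum too. Next, we express stability as a condition on single samples.

\begin{lemma}\label{lem:sep}
Let $w$ be stable for $\Omega$. For every $v$ there is a tangent function $\alpha$ such that, for all $(x,y)\in\Omega$,
\begin{align}
v(x)^Tl''v(x)+l'^T\big(Q_x(v,v)-\alpha(x)\big)\ge0.\label{eq:sep}
\end{align}
Consequently, for a locally bounded function $C$ on $V$,
\begin{align}
|Q_x(v,v)-\alpha(x)|\le C(x)|v(x)|^2,\qquad x\in V.\label{eq:bound}
\end{align}
In particular, $Q(v,v)-\alpha$ has a double zero at every zero of $v$ in $V$.
\begin{proof}
The pairs $(\nabla L(w),\partial_v^2L(w))$, over all weighted losses $L$, form a convex cone in $\R^{d+1}$ that omits $(0,-1)$. So there is a nonzero pair $(\alpha,t)$ with $t\ge0$ and $t\,\partial_v^2L-\partial_\alpha L\ge0$ for all $L$.

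For $x\in V$, the vectors $l'=\omega(p)(p-y)$ with $y$ near $p=f(w,x)$ fill a neighborhood of zero, locally uniformly in $x$. Hence $\nabla L(w)$ takes every value in $\R^d$, which rules out $t=0$. Scaling to $t=1$ gives \eqref{eq:sep}. Letting $l'$ range over a small sphere gives \eqref{eq:bound}.
\end{proof}
\end{lemma}

The vector $\alpha$ may depend on $v$ in an arbitrary way. We need this dependence to be quadratic.

\begin{definition}
A parameter $w$ is \emph{rigid} if there is a symmetric bilinear map $\Gamma:\R^d\times\R^d\to\R^d$ such that, for all $x,u,v$,
\begin{align}
A_xu=0\ \Longrightarrow\ Q_x(u,v)=A_x\Gamma(u,v).\label{eq:rigid}
\end{align}
Equivalently, there are symmetric bilinear maps $K_x$ with $Q_x(u,v)=A_x\Gamma(u,v)+K_x(u(x),v(x))$.
\end{definition}

A change of chart changes $\Gamma$, but affects neither rigidity nor $K_x$. A disguised neuron is rigid, with $\Gamma=0$ in the chart $\theta$. If $\Pi_x$ is the orthogonal projection onto $\ker A_x$, then \eqref{eq:rigid} reads
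\begin{align}
(Q_x-A_x\Gamma)(\Pi_xu,v)=0.\label{eq:system}
\end{align}
This is a linear system for $\Gamma$ with coefficients analytic in $(w,x)$. If $\Gamma$ solves it for an open set of $x$, it solves it for all $x$.

\begin{lemma}\label{lem:point}
If (a) and (b) hold at $w$ and $w$ is stable for some window, then $w$ is rigid.
\begin{proof}
Take anchors in $V$ such that every $q-2$ of them satisfy (b). For $v\in T_{ij}$, the function $\alpha$ of Lemma~\ref{lem:sep} has the same values and first derivatives as $Q(v,v)$ on $Z_{ij}$. By (b), $\alpha$ is unique and is a linear function of these data. So $v\mapsto\alpha$ is quadratic on each $T_{ij}$, and these maps agree on the intersections. Polarizing on pairs of blocks, we obtain one symmetric bilinear $\Gamma$ with $\alpha=\Gamma(v,v)$ on every $T_{ij}$.

Fix a generic $x\in V$ and put $R_x=Q_x-A_x\Gamma$. Let $u,z\in T_{ij}$ with $u(x)=0$. By \eqref{eq:bound}, $R_x(u+tz,u+tz)=O(t^2)$, so $R_x(u,z)=0$. Therefore
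\begin{align}
R_x(u,z)=K^{ij}(u(x),z(x)),\qquad u,z\in T_{ij},
\end{align}
for some symmetric bilinear $K^{ij}$. Since $A_x$ is bijective on $B_i$ and on $B_j$, the restriction of $R_x$ to either block determines $K^{ij}$. Hence all the $K^{ij}$ are equal, and \eqref{eq:rigid} holds at $x$. It extends to all $x$ by analyticity.
\end{proof}
\end{lemma}

The following fact will give both the uniqueness of $\Gamma$ and its flatness.

\begin{lemma}\label{lem:mult}
If a linear map $E:T_w\to T_{ij}$ sends $\ker A_x$ into itself for every $x$, then $E=0$.
\begin{proof}
We have $(Ez)(x)=e(x)z(x)$ for an analytic $m\times m$ matrix function $e$ that vanishes on $Z_{ij}$. If $m=1$, then $e$ is constant by Remark~\ref{rem:kappa}, so $e=0$. Otherwise take $z\in B_i$. Then $ez$ has double zeros on $Z_{ij}$, so it vanishes by (b). For generic $x$ the values $z(x)$ fill $\R^m$, and again $e=0$.
\end{proof}
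\end{lemma}

\begin{lemma}\label{lem:flat}
Either the rigid parameters form a null set, or all parameters are rigid. In the second case the model is a disguised neuron near every parameter, and on all of $W$ if $m=1$.
\begin{proof}
Let $\Gamma$ solve the homogeneous version of \eqref{eq:system}. For $u\in T_{ij}$, Lemma~\ref{lem:mult} applies to $E=\Gamma(u,\cdot)$. Hence $\Gamma=0$. Near any parameter we can therefore select a nonsingular square subsystem of \eqref{eq:system}, and its solution $\Gamma(w)$ is analytic. A parameter is rigid exactly when this solution satisfies the remaining analytic equations. Since $W$ is connected, the first claim follows.

Suppose that all parameters are rigid. Consider the torsion-free connection $\nabla_uz=\partial_uz+\Gamma(u,z)$ in a chart. If a vector field $z$ satisfies $A_xz=0$, differentiation and \eqref{eq:rigid} give $A_x\nabla_uz=0$. So each distribution $\ker A_x$ is parallel, and the curvature $\mathcal R(u,v)$ preserves it. The Bianchi identity
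\begin{align}
\mathcal R(u,v)z=-\mathcal R(v,z)u-\mathcal R(z,u)v
\end{align}
shows that $\mathcal R(u,v)$ maps into $T_{ij}$ when $u,v\in T_{ij}$. By Lemma~\ref{lem:mult}, $\mathcal R=0$.

An analytic connection with zero torsion and curvature has local analytic coordinates in which $\Gamma=0$ \cite{kn}. Take such coordinates $\theta$, ranging over a ball. In them, $\ker A_x$ is constant. Let $\Phi(x)$ be $D_\theta f(\cdot,x)$ at the center. Then $f(\cdot,x)$ depends only on $\Phi(x)\theta$, which is \eqref{eq:neuron}.

Now let $m=1$ and fix $x$. Since $\Gamma$ is unique, the scalar $\kappa(w,x)=K_x$ is well defined on $W$. On each neighborhood $U$ just constructed, it equals $-\psi_x''/\psi_x'$ evaluated at $f(w,x)$, where $\psi_x=g_x^{-1}$. So on $U$ it is an analytic function of the prediction, defined on the interval $f(U,x)$.

Cover $W$ by a sequence of such neighborhoods, each meeting the union of the earlier ones. At each step the old and the new function agree on the image of the overlap, which is open. They then agree on the whole intersection of their intervals, and can be joined. We obtain one analytic function $k_x$ on $f(W,x)$ with $\kappa(w,x)=k_x(f(w,x))$.

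Extend $\psi_x$ from the first neighborhood to $f(W,x)$ by solving $\psi_x''=-k_x\psi_x'$. Its derivative never vanishes. On the first neighborhood,
\begin{align}
\psi_x(f(w,x))=\Phi(x)\theta(w).\label{eq:global}
\end{align}
Use \eqref{eq:global} at $d$ inputs with independent rows $\Phi(x)$ to extend $\theta$ analytically to $W$. For each $x$, \eqref{eq:global} then holds on all of $W$ by analyticity. Finally, $\theta$ is a submersion because $\dim T_w=d$.
\end{proof}
\end{lemma}

\section{Models with Three Parameters}

With three parameters and one input variable, one double zero does not determine a tangent function, and Lemma~\ref{lem:point} does not apply. We use the way the condition of Lemma~\ref{lem:sep} varies with the parameter.

\begin{lemma}\label{lem:three}
Let $m=1$ and $d=3$. If the parameters that are stable for some window do not form a null set, then all parameters are rigid.
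\begin{proof}
\emph{Step 1: one input variable.}
Work in a connected chart in which the stable parameters are not null. For inputs $r,x$, the cross product $v=A_r\times A_x$ is a tangent function that vanishes at $r$ and $x$. Given directions $e,e'\in\R^k$, consider the four vectors
\begin{align}
\big(z(r),\,\partial_ez(r),\,z(x),\,\partial_{e'}z(x)\big),\label{eq:jets}
\end{align}
where $z$ is $Q(v,v)$ or one of the three functions $\partial f/\partial w_i$. If $w$ is stable and $r,x\in V$, they are dependent by Lemma~\ref{lem:sep}. Their determinant is analytic, so it vanishes for all $r,x$, and then for all $w$ in the chart. This is the only consequence of stability that we use.

The system \eqref{eq:system} has finitely many unknowns, so it is solvable if each finite subsystem is. Any finite set of inputs, enlarged so that its rows $A_x$ span $\R^3$, lies on a polynomial arc in $X$. The model restricted to this arc is regular near $w$ and inherits the dependence of \eqref{eq:jets}. Thus we may assume $k=1$. By Lemma~\ref{lem:flat} and analyticity in $x$, it suffices to prove \eqref{eq:neuron} on some open set of $(w,x)$. We may therefore shrink the domain freely.

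\emph{Step 2: a relation between slopes.}
Write $p=f(w,x)$, $\bar p=f(w,r)$ and $h=x-r$. In this proof, primes denote derivatives in the input. After shrinking, the Wronskian $\Delta=\det(A_x,A_x',A_x'')$ is nonzero and $(p,p',p'')$ are coordinates for $w$. So $p'''=F(x,p,p',p'')$ for an analytic $F$, and Liouville's formula gives $\Delta'/\Delta=F_{p''}$. Put
\begin{align}
N(r,x)&=\det(A_r,A_r',A_x)\nonumber\\
&=\tfrac12h^2\Delta(r)+\tfrac16h^3\Delta'(r)+O(h^4).
\end{align}
We may assume that $N/h^2$ has no zeros. For $r\ne x$, both $(\bar p,p,p')$ and $(\bar p,p,\bar p')$ are then local coordinates for $w$. The ratio
\begin{align}
\rho=-\frac{v'(x)}{v'(r)}=\frac{N(x,r)}{N(r,x)}
\end{align}
is analytic also at $r=x$, and
\begin{align}
\log\rho=\tfrac13hF_{p''}+O(h^2).\label{eq:logrho}
\end{align}

Fix $r\neq x$ and move $w$ along the vector field $v$, which keeps $\bar p$ and $p$ fixed. The rate of change $\dot v$ of the function $v(\cdot)$ vanishes at $r$ and $x$, and it differs from $Q(v,v)$ by a tangent function. By the dependence of \eqref{eq:jets}, $\dot v$ has the same values and slopes at $r,x$ as some tangent function, which must be a multiple of $v$. Hence $\rho$ is constant along the motion, and so is $p'+\rho\bar p'$. Locally, off the diagonal $r=x$, we get
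\begin{align}
p'+\rho\,\bar p'=\chi,\label{eq:slopes}
\end{align}
where $\rho$ and $\chi$ are functions of $(r,x,\bar p,p)$ only.

\emph{Step 3: the form of $\rho$.}
Let $D_r,D_x$ be the total derivatives at fixed $w$. From \eqref{eq:slopes},
\begin{align}
\rho\,\bar p''+(D_r\rho)\bar p'&=D_r\chi,\\
(D_x\rho)\bar p''+(D_xD_r\rho)\bar p'&=D_xD_r\chi.
\end{align}
Eliminating $\bar p''$ and $p'$ leaves a polynomial identity in the free variable $\bar p'$. Its cubic coefficient is $\rho_p\rho_{\bar p}-\rho\rho_{p\bar p}$. Therefore
\begin{align}
(\log\rho)_{p\bar p}=0.\label{eq:separate}
\end{align}

Let $\mathrm d$ denote the differential in $w$, and write $\mathrm d\log\rho=\beta\,\mathrm dp-\bar\beta\,\mathrm d\bar p$. Then
\begin{align}
\frac{\mathrm d\log\rho}{h}=\frac{\beta-\bar\beta}{h}\,\mathrm dp+\bar\beta\,\frac{\mathrm dp-\mathrm d\bar p}{h}.\label{eq:diag}
\end{align}
The left side is analytic at $h=0$. The two covectors on the right are analytic and independent there. So $\beta$ and $\bar\beta$ extend analytically to the diagonal. By \eqref{eq:separate}, $\beta=\beta(r,x,p)$. Exchanging $r$ and $x$ inverts $\rho$, so $\bar\beta=\beta(x,r,\bar p)$.

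Replacing $p$ by $\psi(x,p)$ with $\psi_p>0$ multiplies $\rho$ by $\psi_p(x,p)/\psi_p(r,\bar p)$. It preserves the form of \eqref{eq:slopes}, and it does not affect whether \eqref{eq:neuron} holds. Choosing $\psi_{pp}/\psi_p=-\beta(x,x,p)$, we may assume that $\beta=0$ on the diagonal. Then \eqref{eq:logrho} and \eqref{eq:diag} at $h=0$ show that $\mathrm dF_{p''}$ is a multiple of $\mathrm dp$. Hence
\begin{align}
F=F_1(x,p)\,p''+F_0(x,p,p').
\end{align}

Apply $D_x$ twice to \eqref{eq:slopes}, in the variables $(r,x,\bar p,p,p')$. We find that $p''$ is a quadratic in $p'$ with leading coefficient $\beta$, and that $p'''$ is a cubic in $p'$ with leading coefficient $\beta_p+2\beta^2$. Thus $6(\beta_p+2\beta^2)=\partial_{p'}^3F_0$. The right side does not depend on $r$, and the left side vanishes at $r=x$. So
\begin{align}
\beta_p=-2\beta^2.
\end{align}

There are now two cases. If $\beta$ is not identically zero, then neither is $\beta_r$. Near a point off the diagonal where $\beta\bar\beta\beta_r\ne0$, we have
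\begin{align}
\rho=c\,|p-\xi|^{1/2}|\bar p-\bar\xi|^{-1/2},\qquad\xi_r\neq0,\tag{I}
\end{align}
where $c,\xi,\bar\xi$ depend only on $(r,x)$. Otherwise,
\begin{align}
\rho=\rho(r,x).\tag{II}
\end{align}

\emph{Step 4: compatibility.}
In case (I) put $\zeta=|p-\xi|^{1/2}$ and $\eta=\pm c|\bar p-\bar\xi|^{1/2}$. In case (II) put $\zeta=p$ and $\eta=\rho\bar p$. With the proper sign, $\rho=\eta_{\bar p}/\zeta_p$ in both cases. So \eqref{eq:slopes} becomes
\begin{align}
D_x\zeta+D_r\eta+S(r,x,\zeta,\eta)=0\label{eq:normal}
\end{align}
for some analytic $S$. Moreover,
\begin{align}
D_r\zeta=a:=\frac{\lambda}{\zeta},\qquad D_x\eta=b:=\frac{\mu}{\eta}+\nu\eta,
\end{align}
where $\lambda,\mu,\nu$ depend only on $(r,x)$. In case (I) we have $\lambda\ne0$. In case (II) the terms with $\lambda$ and $\mu$ are absent.

Let $P=D_x\zeta$. Then $(r,x,\zeta,\eta,P)$ are independent variables, and subscripts now denote partial derivatives in them. We have $D_rP=a_x+a_\zeta P$. Differentiating \eqref{eq:normal} gives $D_xP=GP+H$, where
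\begin{align}
G=b_\eta-S_\zeta,\qquad H=b_\eta S-b_r-S_x-bS_\eta.
\end{align}
Use $D_r\eta=-P-S$ and compare the coefficients of $P^2$, $P$ and $1$ in $D_xD_rP=D_rD_xP$:
\begin{align}
a_{\zeta\zeta}&=-G_\eta,\label{eq:p2}\\
2a_{x\zeta}&=G_r+aG_\zeta+a_{\zeta\zeta}S-H_\eta,\label{eq:p1}\\
a_{xx}+a_\zeta H&=a_xG+H_r+aH_\zeta-SH_\eta.\label{eq:p0}
\end{align}
Equation \eqref{eq:p2} says that $S_{\zeta\eta}=a_{\zeta\zeta}+b_{\eta\eta}$. Hence there are $\sigma(r,x,\zeta)$ and $\tau(r,x,\eta)$ with
\begin{align}
S&=\eta a_\zeta+\zeta b_\eta+\sigma+\tau,\\
G&=-\eta a_{\zeta\zeta}-\sigma_\zeta,\\
H_\eta&=b_{\eta\eta}S-b_{r\eta}-S_{x\eta}-bS_{\eta\eta}.
\end{align}

\emph{Step 5: case (I) is impossible.}
Fix $(r,x)$. After these substitutions, every term of \eqref{eq:p1} is a function of $\zeta$ times a function of $\eta$. Work modulo the products whose first factor is in $\spn(1,\zeta,\zeta^{-2},\zeta^{-3})$ or whose second factor is in $\spn(1,\eta^{-3})$. All that remains of \eqref{eq:p1} is
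\begin{align}
0\equiv\eta\,(a_\zeta a_{\zeta\zeta}-aa_{\zeta\zeta\zeta})=4\lambda^2\zeta^{-5}\eta.
\end{align}
Neither $\zeta^{-5}$ nor $\eta$ lies in the corresponding span. So $\lambda=0$, a contradiction.

\emph{Step 6: case (II) is linear.}
Here $a=0$ and $b=\nu\eta$. So $S_{\zeta\eta}=0$, and $H_\eta$ does not depend on $\zeta$. Equation \eqref{eq:p1} gives $H_\eta=-\sigma_{r\zeta}$, and hence $\sigma_{r\zeta\zeta}=0$. Differentiating \eqref{eq:p0} twice in $\zeta$ gives $\nu_r\sigma_{\zeta\zeta}=\sigma_{\zeta\zeta}H_\eta$, i.e.,
\begin{align}
S_{r\zeta}\,S_{\zeta\zeta}=0.
\end{align}

Suppose that $S_{r\zeta}$ vanishes identically. For fixed $w$ and $x$, the nonzero row $A_x'+S_\zeta A_x$ then does not depend on $r$. The differential of \eqref{eq:normal} in $w$ expresses this row as $t_0(r)A_r+t_1(r)A_r'$. Differentiating in $r$ and using $\Delta\ne0$, we get $t_1=0$ and then $t_0=0$. This is a contradiction, so $S_{\zeta\zeta}=0$.

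We have shown that $\chi_{pp}=\chi_{p\bar p}=0$ near every point off the diagonal. Exchanging $r$ and $x$ replaces $\chi$ by $\chi/\rho$, so $\chi_{\bar p\bar p}=0$ too. For fixed $r$, \eqref{eq:slopes} is therefore a linear differential equation for $p$ in $x$, with a forcing term affine in $(\bar p,\bar p')$. Its solution near $x_0\neq r$ is an affine function of the coordinates $\theta=(\bar p,\bar p',p(x_0))$. Undoing the substitution $\psi$ gives \eqref{eq:neuron}.
\end{proof}
\end{lemma}

\section{Convex Nonlinear Models Are the Only Ones}

It remains to see that the new parameters make the loss convex.

\begin{lemma}\label{lem:convex}
Let the model be a disguised neuron near $w$, and let $w$ be stable for a window $X\times I$. Then, for all $x\in X$ and $y\in I$, the Hessian of $l(g_x(\cdot),y)$ at $\Phi(x)\theta(w)$ is positive semidefinite.
\begin{proof}
Use the chart $\theta$, in which $Q_x(v,v)=K_x(v(x),v(x))$ with $K_x$ analytic in $x$. Take anchors in $V$, and let $v\in B_1$. Both $Q(v,v)$ and $Q(v,v)-\alpha$ have double zeros at $x_2,\dots,x_q$. So $\alpha=0$, and \eqref{eq:sep} says that $\partial_v^2l\ge0$ for every sample in $X\times I$. The loss of the sample depends only on $\Phi(x)\theta$, and $\Phi(x)B_1=\R^m$ for generic $x$. So its Hessian in $\theta$ is positive semidefinite for generic $x$, and for all $x$ by continuity.
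\end{proof}
\end{lemma}

\begin{theorem}\label{thm:main}
Consider a regular model with $m=1$ and $d\ge3$. Let $I\subseteq J$ be an open interval in which every $f(w,\cdot)$ takes at least one value. The following are equivalent.
\begin{itemize}
\item[(i)] No data set with targets in $I$ has a spurious local minimum.
\item[(ii)] For every such data set, every stationary point of the loss is a global minimum.
\item[(iii)] The model is a disguised neuron that is convex for $I$.
\end{itemize}
In this case all these losses are convex functions of one and the same $\theta(w)$.
\begin{proof}
Assume (i). By Lemma~\ref{lem:fold}, every parameter is stable for $X\times I$. Every parameter is then rigid, by Lemma~\ref{lem:point} if $d\ge4$ and by Lemma~\ref{lem:three} if $d=3$. Lemmas~\ref{lem:flat} and \ref{lem:convex} give (iii).

Assume (iii). The loss of the sample $(x_n,y_n)$ is a convex function of $\theta$ on the slab where $\Phi(x_n)\theta$ lies in the open interval $\Phi(x_n)\theta(W)$. So $L=\tilde L\circ\theta$, where $\tilde L$ is convex on an open convex set containing $\theta(W)$. Since $\theta$ is a submersion, it maps a stationary point of $L$ to a stationary point of $\tilde L$. This proves (ii), and (ii) implies (i).
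\end{proof}
\end{theorem}

\begin{remark}
Take the L2 loss and $I=(-Y,Y)$, and let $\psi=g_x^{-1}$ be increasing. Convexity for $I$ means $(p-y)\psi''(p)\le\psi'(p)$ for $y=\pm Y$. For $|p|<Y$ this is the condition of \cite{reid},
\begin{align}
-\frac{1}{Y-p}\le\frac{\psi''(p)}{\psi'(p)}\le\frac{1}{Y+p}.
\end{align}
The transform \eqref{eq:source}, which is analytic away from zero, attains the upper bound for $p>0$ and the lower bound for $p<0$. So it lies on the boundary of what any model without spurious minima can do. A nonlinear example that is analytic on all of $\R$ is given by $\psi'(p)=(Y^2+p^2)^{1/4}$.
\end{remark}

The bound $d\geq 3$ cannot be improved.

\begin{proposition}\label{prop:two}
Take the L2 loss, $I=X=(-1,1)$, and
\begin{align}
f(w,x)=w_1+w_2x+\tfrac1{10}w_2^2x^2,\quad|w_1|,|w_2|<\tfrac14.
\end{align}
This model is regular with $d=2$ and satisfies (ii), but it is not a disguised neuron.
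\begin{proof}
We have $T_w=\spn(1,t)$ with $t(x)=x+w_2x^2/5$. For another parameter $w+\delta$, put $e=f(w+\delta,\cdot)-f(w,\cdot)$. Then $|e'|\ge0.9|\delta_2|$ on $[-1,1]$. If $x_0$ minimizes $|e|$ on this interval, it follows that $|e(x)|\ge0.9|\delta_2||x-x_0|$. The function
\begin{align}
s(x)=\frac{\delta_2^2(x-x_0)^2}{10+4w_2x_0}
\end{align}
satisfies $e-s\in T_w$ and $0\le s\le e^2/7$. Let $w$ be stationary. The residuals $r_n=f(w,x_n)-y_n$ are then orthogonal to $T_w$, and $|r_n|<2$. Hence
\begin{align}
L(w+\delta)-L(w)=\sum_n\big(e(x_n)^2+2r_ns(x_n)\big)\ge0.
\end{align}

If the model were a disguised neuron, \eqref{eq:kappa} with $u$ in the direction of $w_1$ would give $\kappa T_w\subseteq T_w$. So $\kappa$ would be constant in $x$. The direction of $w_2$ would give $x^2/5-\kappa t^2\in\spn(1,t)$, which is impossible for $w_2\ne0$.
\end{proof}
\end{proposition}

For cross-entropy, we obtain a converse to the concavity results of \cite{wedderburn,pratt}.

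\begin{corollary}
Let $f:W\times X\to(0,1)$ be a regular model of the probability of a binary label, with $d\ge3$. The negative log-likelihood has no spurious local minimum on any data set with labels in $\{0,1\}$ if and only if the model is a disguised neuron in which all $g_x$ and $1-g_x$ are log-concave.
\begin{proof}
Log-concavity is convexity for $I=(0,1)$, and it is sufficient as in Theorem~\ref{thm:main}. If the condition fails, the proof of that theorem shows that some parameter is not stable for $X\times I$. Lemma~\ref{lem:fold} gives a nondegenerate spurious minimum with targets in $(0,1)$. Up to a constant, this loss is a positive combination of losses with labels $0$ and $1$. Rounding its weights to close rationals keeps a spurious minimum.
\end{proof}
\end{corollary}

One might hope that other models behave well when the noise is small. We call $w$ a \emph{trap} if, for every window $\Omega$ at $w$ and every neighborhood $U$ of $w$, some data set in $\Omega$ has a local minimum at $w$ and a smaller loss elsewhere in $U$. In particular, the targets can be kept as close to the predictions of $w$ as we like.

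\begin{theorem}\label{thm:trap}
Consider a regular model with $m=1$ and $d\ge3$. If it is a disguised neuron, no parameter is a trap. Otherwise, almost every parameter is a trap.
\begin{proof}
By Lemma~\ref{lem:fold}, a parameter that is not a trap is stable for some window. If these parameters do not form a null set, Lemmas~\ref{lem:point}, \ref{lem:flat} and \ref{lem:three} show that the model is a disguised neuron.

For a disguised neuron, the second derivative of $l(g_x(z),y)$ is $(l''+l'\kappa)g_x'^2$. The first factor is continuous in $(w,x,y)$ and equals $\omega>0$ when $y=f(w,x)$. So for a small window, all losses are convex in $\theta$ on one small ball around $\theta(w)$, and $w$ is not a trap.
\end{proof}
\end{theorem}

\begin{corollary}
Let $f=c_0+c^Th(u,x)$ be an analytic network on $\R^D\times\R^k$ with parameters $w=(c_0,c,u)$, under the L2 loss. Suppose that $d=\max_w\dim T_w\ge3$. Either all functions of the network lie in one linear space of dimension $d$, or almost every parameter is a trap. The second case holds if the set of network functions is closed under $x\mapsto tx$ and contains a function that is not a polynomial.
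\begin{proof}
The parameters with $\dim T_w=d$ form an open set of full measure, and the model is regular on each of its components. By Theorem~\ref{thm:trap}, we may assume that it is a disguised neuron on one of them.

Apply \eqref{eq:kappa} with the directions $(1,0,0)$ and $(0,c,0)$. Their tangent functions are $1$ and $f-c_0$, and their mixed second derivatives with any direction lie in $T_w$. So both $\kappa$ and $\kappa(f-c_0)$ multiply $T_w$ into itself, and both are constant in $x$. Thus $\kappa=0$ whenever $f(w,\cdot)$ is not constant, which is true for a dense set of $w$. Hence every $g_x$ is affine, and $T_w$ is a fixed space on the component. This space contains $f(w,\cdot)$ there, and for all $w$ by analyticity.

Finally, if a finite dimensional space contains $f(w,tx)$ for all $t$, it contains every homogeneous Taylor component of $f(w,\cdot)$. Only finitely many of these can be nonzero.
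\end{proof}
\end{corollary}

For vector outputs, saddle points need not produce spurious minima, as linear networks with a bottleneck show \cite{baldi}. We do not classify the vector models without spurious minima. The same lemmas do classify, locally, those without saddle points.

\begin{theorem}
Consider a regular model with any $m$ that satisfies (a) and (b) at every parameter. Let $I\subseteq J$ be an open set in which every $f(w,\cdot)$ takes at least one value. Then every stationary point on every data set with targets in $I$ is a local minimum if and only if, near every parameter, the model is a disguised neuron that is convex for $I$.
\begin{proof}
If all stationary points are local minima, Proposition~\ref{prop:weights} shows that every parameter is stable for $X\times I$. Lemmas~\ref{lem:point}, \ref{lem:flat} and \ref{lem:convex} give the representation. Conversely, the representation makes every loss convex in $\theta$ on a ball around $\theta(w)$, so a stationary $w$ is a local minimum.
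\end{proof}
\end{theorem}

\end{document}
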